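\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\un}[1]{\underline{#1}}

\begin{document}
\title{A Short Proof of the Chain Rules for Quantum Spectral Information Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bowen and Datta established chain rule inequalities for the spectral conditional entropy and mutual information rates of arbitrary sequences of bipartite quantum states, on finite-dimensional spaces of at most exponentially growing dimension. Here all twelve inequalities are derived from a single operator estimate, obtained by completing a square. The proof starts from the definitions and uses only elementary matrix algebra. Strong subadditivity and the Araki-Lieb inequalities for the rates are recovered, and the chain rules for conditional entropy are then extended, in the same setting, to allow quantum side information.
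\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{or} a source with arbitrary memory, the role of the entropy is divided between two numbers, an upper and a lower spectral rate. These rates were introduced by Han \& Verd\'u \cite{verdu94,han}, and carried over to quantum systems by Ogawa, Nagaoka \& Hayashi \cite{ogawa00,nagaoka07,hayashi03}. The main result of Bowen \& Datta \cite{bowen06} is that the identity $S(A|B)=S(AB)-S(B)$ survives for the quantum rates as six inequalities, and the identity $S(A:B)=S(A)-S(A|B)$ as six more. Their strong subadditivity and Araki-Lieb inequalities are consequences of these chain rules.

The proof in \cite{bowen06} cuts the spectrum of a reduced state at a threshold and expands a difference operator into blocks, with the cross terms controlled by the Cauchy-Schwarz inequality. Two such expansions, together with the equivalence of two definitions of the rates, give four of the first six inequalities. Each of the other two needs a further estimate of its own. The mutual information rules are stated to follow similarly.

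Later work has concentrated on one-shot entropies, which Datta \& Renner \cite{datta09} related to the spectral rates. Vitanov {\it et al.} \cite{vitanov13} completed a family of chain rules for smooth min- and max-entropies, using semidefinite programming, duality under purification, and a separate argument for each dual pair of inequalities. Dupuis {\it et al.} \cite{dupuis12} proved a chain rule in one direction for the hypothesis testing entropy, by conjugating an operator inequality with a contraction.

In this paper we prove all twelve inequalities of \cite{bowen06} at once, for arbitrary sequences of states whose dimension grows at most exponentially (Corollaries \ref{cor:cond} and \ref{cor:mutual}). We keep the threshold of \cite{bowen06} and, as in \cite{datta09,dupuis12}, work with operator inequalities. The estimates of cross terms are replaced by a weighted form of Hayashi's pinching inequality \cite{hayashi02}. Such weighted forms are known; see Marwah \& Dupuis \cite{marwah24} and Winter \cite{winter25}. Our contribution is the observation that the resulting bound treats its two error terms symmetrically, so that it gives three chain rules together, and that exchanging the two sides of the threshold gives the other three.

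\section{Preliminaries}

\subsection{Positive Parts and Profiles}

All Hilbert spaces are finite-dimensional. A system is a sequence of spaces, the $n$th of which has dimension at most $d^n$, for a constant $d$ depending on the system. This includes the setting of \cite{bowen06}. Logarithms are natural, positive means positive semidefinite, and a contraction is an operator $K$ with $K^\dagger K\le I$.

For self-adjoint $X$, let $\{X\ge0\}$ be the projection onto the eigenspaces with non-negative eigenvalue, and let $X_+=\{X\ge0\}X$. Then $X\le X_+$, and
\begin{equation}
X\le\Delta,\quad \Delta\ge0\quad\Longrightarrow\quad \Tr X_+\le\Tr\Delta,
\label{eq:plus}
\end{equation}
because $\Tr[\{X\ge0\}X]\le\Tr[\{X\ge0\}\Delta]\le\Tr\Delta$. In particular, $X\le Y$ implies $\Tr X_+\le\Tr Y_+$.

By a \emph{profile} we mean a sequence $f=\{f_n\}_{n=1}^\infty$ of non-increasing functions $f_n:\mathbb{R}\to[0,1]$. Its upper and lower rates are the extended real numbers
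\begin{align}
\ov f&=\inf\{\gamma: f_n(\gamma)\to0\},\\
\un f&=\sup\{\gamma: f_n(\gamma)\to1\}.
\end{align}
By monotonicity, $f_n(\gamma)\to0$ for every $\gamma>\ov f$, and $f_n(\gamma)\to1$ for every $\gamma<\un f$. Hence $\un f\le\ov f$.

\subsection{Two Lemmas}

The first lemma is the only estimate involving non-commuting operators that the twelve chain rules require. The second passes to the limit.

\begin{lemma}
\label{lem:op}
Let $\rho,\mu,\nu$ be positive operators, let $K$ be a contraction with $K\mu K^\dagger\le\nu$, and put $L=I-K$. Then for $0<t<1$,
\begin{equation}
\Tr\Big(\rho-\frac{\nu}{t}\Big)_+\le\frac{\Tr(\rho-\mu)_+}{t}+\frac{\Tr[L\rho L^\dagger]}{1-t}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Expanding both sides shows that
\begin{equation}
\frac{K\rho K^\dagger}{t}+\frac{L\rho L^\dagger}{1-t}-\rho
=\frac{(K-tI)\rho(K-tI)^\dagger}{t(1-t)}\ge0.
\label{eq:square}
\end{equation}
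Also $\rho\le\mu+(\rho-\mu)_+$, so $K\rho K^\dagger\le\nu+K(\rho-\mu)_+K^\dagger$. Therefore
\begin{equation*}
\rho-\frac{\nu}{t}\le\frac{K(\rho-\mu)_+K^\dagger}{t}+\frac{L\rho L^\dagger}{1-t}.
\end{equation*}
Now apply (\ref{eq:plus}) and $K^\dagger K\le I$.
\end{IEEEproof}

When $K$ is a projection, (\ref{eq:square}) is the weighted pinching inequality of \cite{marwah24,winter25}.

\begin{lemma}
\label{lem:lim}
Suppose that the profiles $f,g,h$ satisfy
\begin{equation}
f_n\Big(\alpha+\beta-\frac{\log t}{n}\Big)\le\frac{g_n(\alpha)}{t}+\frac{h_n(\beta)}{1-t}
\label{eq:hyp}
\end{equation}
for all $n$, all real $\alpha,\beta$ and all $0<t<1$. Then each of
\begin{equation}
\ov f\le\ov g+\ov h,\qquad \un f\le\un g+\ov h,\qquad \un f\le\ov g+\un h
\label{eq:three}
\end{equation}
holds, provided its right side is not of the form $\infty-\infty$.
\end{lemma}
\begin{IEEEproof}
There is nothing to prove when the right side is $+\infty$. Take $\beta>\ov h$ and $\gamma>\alpha+\beta$. For fixed $t$ and large $n$, the left side of (\ref{eq:hyp}) is at least $f_n(\gamma)$. Since $h_n(\beta)\to0$, letting $n\to\infty$ and then $t\to1$ gives
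\begin{align*}
\limsup_n f_n(\gamma)&\le\limsup_n g_n(\alpha),\\
\liminf_n f_n(\gamma)&\le\liminf_n g_n(\alpha).
\end{align*}
If $\alpha>\ov g$, the first bound is $0$, so $\ov f\le\gamma$. If $\alpha>\un g$, the second is less than $1$, so $\un f\le\gamma$. This proves the first two inequalities. The third follows from the second, since the hypothesis is equally usable with $g$ and $h$ exchanged: take $\alpha>\ov g$, $\beta>\un h$ and let $t\to0$, which gives $\liminf_n f_n(\gamma)\le\liminf_n h_n(\beta)<1$.
\end{IEEEproof}

\section{Chain Rules for Spectral Divergence Rates}

We use the definition of the divergence rates given in \cite{bowen06}.

\begin{definition}
For a sequence of states $\rho=\{\rho_n\}$ and a sequence of positive operators $\omega=\{\omega_n\}$, the profile of the pair $(\rho,\omega)$ consists of the functions
\begin{equation}
\gamma\mapsto\Tr(\rho_n-e^{n\gamma}\omega_n)_+ .
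\end{equation}
Its upper and lower rates are the spectral divergence rates $\ov D(\rho\|\omega)$ and $\un D(\rho\|\omega)$.
\end{definition}

By (\ref{eq:plus}), these functions are non-increasing and take values in $[0,1]$. When $\omega=I$, the $n$th function vanishes at $\gamma=0$ and is at least $1-d^ne^{n\gamma}$ for every $\gamma$. Thus
\begin{equation}
-\log d\le\un D(\rho\|I)\le\ov D(\rho\|I)\le0.
\label{eq:finite}
\end{equation}

The following proposition contains all the chain rules of \cite{bowen06}.

\begin{proposition}
\label{prop:main}
Let $\rho^{AB}$ be a sequence of bipartite states and $\omega$ a sequence of positive operators on $A$. Let $f$, $g$ and $h$ be the profiles of
\begin{equation*}
(\rho^{AB},\omega\otimes I^B),\qquad(\rho^{AB},\omega\otimes\rho^B),\qquad(\rho^B,I^B),
\end{equation*}
respectively. Then
\begin{gather}
\un f-\ov h\le\un g\le\min\big[\,\un f-\un h,\ \ov f-\ov h\,\big],\label{eq:main1}\\
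\max\big[\,\un f-\un h,\ \ov f-\ov h\,\big]\le\ov g\le\ov f-\un h.\label{eq:main2}
\end{gather}
\end{proposition}
\begin{IEEEproof}
Fix $n$ and $\beta$, and put $c=e^{n\beta}$. With $\rho^B_n=\sum_i\lambda_i|i\rangle\langle i|$ in an orthonormal eigenbasis, define
\begin{equation}
M=\sum_i\frac{c}{\max[\lambda_i,c]}\,|i\rangle\langle i|,\qquad N=I-M.
\end{equation}
Both operators lie between $0$ and $I$. Comparing eigenvalues gives $\rho_n^BM\le cI$, $cN\le\rho_n^B$ and $\rho_n^BN=(\rho_n^B-cI)_+$. These operators all commute, and $M^2\le M$, $N^2\le N$, so
\begin{align}
M\rho_n^BM&\le cI,&\Tr[N\rho_n^BN]&\le h_n(\beta),\label{eq:M}\\
N(cI)N&\le\rho_n^B,&\Tr[M\rho_n^BM]&\le1-h_n(\beta).\label{eq:N}
\end{align}

Apply Lemma \ref{lem:op} to $\rho_n^{AB}$ with $K=I\otimes M$, $\mu=e^{n\alpha}\omega_n\otimes\rho_n^B$ and $\nu=e^{n(\alpha+\beta)}\omega_n\otimes I$. By (\ref{eq:M}),
\begin{equation}
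f_n\Big(\alpha+\beta-\frac{\log t}{n}\Big)\le\frac{g_n(\alpha)}{t}+\frac{h_n(\beta)}{1-t}.
\label{eq:one}
\end{equation}
Apply it again with $K=I\otimes N$, $\mu=e^{n\alpha}\omega_n\otimes I$ and $\nu=e^{n(\alpha-\beta)}\omega_n\otimes\rho_n^B$. By (\ref{eq:N}),
\begin{equation}
g_n\Big(\alpha-\beta-\frac{\log t}{n}\Big)\le\frac{f_n(\alpha)}{t}+\frac{1-h_n(\beta)}{1-t}.
\label{eq:two}
\end{equation}

The rates of $h$ are finite by (\ref{eq:finite}). Lemma \ref{lem:lim} therefore turns (\ref{eq:one}) into the three lower bounds on $\un g$ and $\ov g$ in (\ref{eq:main1}) and (\ref{eq:main2}). The reflected profile $h^*_n(\beta)=1-h_n(-\beta)$ has upper rate $-\un h$ and lower rate $-\ov h$. By (\ref{eq:two}), Lemma \ref{lem:lim} also applies to the triple $(g,f,h^*)$, and this gives the three upper bounds.
\end{IEEEproof}

\section{Spectral Information Rates}

The chain rules for the information rates are the cases of Proposition \ref{prop:main} in which $\omega$ is the identity or a reduced state.

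\subsection{Entropy and Conditional Entropy Rates}

\begin{definition}
The spectral entropy and conditional entropy rates are
\begin{align*}
\ov S(A)&=-\un D(\rho^A\|I),&\ov S(A|B)&=-\un D(\rho^{AB}\|I^A\otimes\rho^B),\\
\un S(A)&=-\ov D(\rho^A\|I),&\un S(A|B)&=-\ov D(\rho^{AB}\|I^A\otimes\rho^B).
\end{align*}
\end{definition}

By (\ref{eq:finite}), $0\le\un S(A)\le\ov S(A)\le\log d$.

\begin{corollary}
\label{cor:cond}
Every sequence of bipartite states satisfies
\begin{align}
\un S(A|B)&\ge\un S(AB)-\ov S(B),\label{eq:c1}\\
\un S(A|B)&\le\min\big[\un S(AB)-\un S(B),\,\ov S(AB)-\ov S(B)\big],\label{eq:c2}\\
\ov S(A|B)&\ge\max\big[\un S(AB)-\un S(B),\,\ov S(AB)-\ov S(B)\big],\label{eq:c3}\\
\ov S(A|B)&\le\ov S(AB)-\un S(B).\label{eq:c4}
\end{align}
In particular, the conditional entropy rates are finite.
\end{corollary}
\begin{IEEEproof}
Take $\omega=I^A$ in Proposition \ref{prop:main} and change signs.
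\end{IEEEproof}

For completeness we recall how the further entropy inequalities of \cite{bowen06} follow. The deductions are those of that paper.

\begin{corollary}
\label{cor:ssa}
Every sequence of tripartite states satisfies the strong subadditivity inequalities
\begin{align}
\un S(ABC)+\un S(B)&\le\un S(AB)+\ov S(BC),\\
\un S(ABC)+\ov S(B)&\le\ov S(AB)+\ov S(BC),\\
\un S(ABC)+\un S(B)&\le\ov S(AB)+\un S(BC),\\
\ov S(ABC)+\un S(B)&\le\ov S(AB)+\ov S(BC).
\end{align}
Subadditivity is the case in which $B$ is trivial.
\end{corollary}
\begin{IEEEproof}
For self-adjoint $X$ on $ABC$ we have $\Tr_CX\le\Tr_C[X_+]$, so $\Tr(\Tr_CX)_+\le\Tr X_+$ by (\ref{eq:plus}). A partial trace therefore cannot increase a profile, and
\begin{equation}
\un S(A|BC)\le\un S(A|B),\qquad\ov S(A|BC)\le\ov S(A|B).
\label{eq:mono}
\end{equation}
In the first inequality of (\ref{eq:mono}), bound the left side by (\ref{eq:c1}) and the right side by (\ref{eq:c2}). This gives the first two claims. Using (\ref{eq:c3}) and (\ref{eq:c4}) in the second inequality gives the last two.
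\end{IEEEproof}

\begin{corollary}
Every sequence of bipartite states satisfies the Araki-Lieb inequalities
\begin{align}
\ov S(AB)&\ge\big|\ov S(A)-\ov S(B)\big|,\\
\un S(AB)&\ge\max\big[\un S(A)-\ov S(B),\,\un S(B)-\ov S(A)\big],
\end{align}
and the bounds $-\ov S(A)\le\un S(A|B)\le\ov S(A|B)\le\ov S(A)$.
\end{corollary}
\begin{IEEEproof}
Purify each state using a copy $C$ of $AB$. The entropy rates depend only on the non-zero eigenvalues, so the rates of $A$ equal those of $BC$, and the rates of $C$ equal those of $AB$. Subadditivity for $BC$ then gives $\ov S(A)\le\ov S(B)+\ov S(AB)$ and $\un S(A)\le\ov S(B)+\un S(AB)$, and $A$ and $B$ may be exchanged. By (\ref{eq:mono}) and (\ref{eq:c1}), $\un S(A|B)\ge\un S(A|BC)\ge-\ov S(BC)=-\ov S(A)$. Finally, $\ov S(A|B)\le\ov S(A)$ is the case of (\ref{eq:mono}) in which the whole conditioning system is traced out.
\end{IEEEproof}

\subsection{Mutual Information Rates}

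\begin{definition}
The spectral mutual information rates are
\begin{align*}
\ov S(A:B)&=\ov D(\rho^{AB}\|\rho^A\otimes\rho^B),\\
\un S(A:B)&=\un D(\rho^{AB}\|\rho^A\otimes\rho^B).
\end{align*}
\end{definition}

\begin{corollary}
\label{cor:mutual}
Every sequence of bipartite states satisfies
\begin{align*}
\un S(A:B)&\ge\un S(A)-\ov S(A|B),\\
\un S(A:B)&\le\min\big[\ov S(A)-\ov S(A|B),\,\un S(A)-\un S(A|B)\big],\\
\ov S(A:B)&\ge\max\big[\ov S(A)-\ov S(A|B),\,\un S(A)-\un S(A|B)\big],\\
\ov S(A:B)&\le\ov S(A)-\un S(A|B).
\end{align*}
\end{corollary}
\begin{IEEEproof}
Exchange $A$ and $B$ in Proposition \ref{prop:main} and take $\omega=\rho^B$. The rates of $g$ are then the mutual information rates, while $\un f=-\ov S(A|B)$, $\ov f=-\un S(A|B)$, $\un h=-\ov S(A)$ and $\ov h=-\un S(A)$.
\end{IEEEproof}

\subsection{Rates with Side Information}

The proof of the chain rules of \cite{bowen06} is now complete. The same two lemmas give a more general statement, for which we use one standard fact: the square root is operator monotone \cite[Prop.~V.1.8]{bhatia}. If $0\le X\le Y$, it gives $\Tr[\sqrt X\sqrt Y]\ge\Tr X$, and hence
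\begin{equation}
\Tr\big[(\sqrt Y-\sqrt X)^2\big]\le\Tr Y-\Tr X.
\label{eq:sqrt}
\end{equation}

\begin{proposition}
\label{prop:general}
Proposition \ref{prop:main} remains true when $I^B$ is replaced, in both $f$ and $h$, by any sequence $\sigma$ of positive operators on $B$ for which $\un D(\rho^B\|\sigma)$ and $\ov D(\rho^B\|\sigma)$ are finite.
\end{proposition}
\begin{IEEEproof}
Write $\varrho=\rho_n^B$ and $\tau=e^{n\beta}\sigma_n$, so that $h_n(\beta)=\Tr(\varrho-\tau)_+$. The earlier proof applies once (\ref{eq:M}) and (\ref{eq:N}) are replaced by
\begin{align*}
M\varrho M^\dagger&\le\tau,&\Tr[(I-M)\varrho(I-M)^\dagger]&\le h_n(\beta),\\
N\tau N^\dagger&\le\varrho,&\Tr[(I-N)\varrho(I-N)^\dagger]&\le1-h_n(\beta),
\end{align*}
for some contractions $M$ and $N$, which need not sum to $I$.

For $M$ we take the contraction of Datta \& Renner \cite{datta09}. Put $Y=\tau+(\varrho-\tau)_+$ and $M=\tau^{1/2}Y^{-1/2}$, with the inverse taken on the support. Since $\tau\le Y$, this is a contraction and $M\sqrt Y=\sqrt\tau$. Since $\varrho\le Y$, we have $M\varrho M^\dagger\le\tau$ and, by (\ref{eq:sqrt}),
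\begin{equation*}
\Tr[(I-M)\varrho(I-M)^\dagger]\le\Tr\big[(\sqrt Y-\sqrt\tau)^2\big]\le h_n(\beta).
\end{equation*}

For $N$, put $P=\{\varrho-\tau\ge0\}$ and $X=\sqrt\varrho P\sqrt\varrho\le\varrho$. Take a polar decomposition $P\sqrt\varrho=U\sqrt X$ with $U$ unitary, and let $N=U^\dagger P$, so that $N\sqrt\varrho=\sqrt X$. From $P\tau P\le P\varrho P$ we get $N\tau N^\dagger\le N\varrho N^\dagger=X\le\varrho$. By (\ref{eq:sqrt}),
\begin{align*}
\Tr[(I-N)\varrho(I-N)^\dagger]&=\Tr\big[(\sqrt\varrho-\sqrt X)^2\big]\\
&\le1-\Tr[P\varrho]\le1-h_n(\beta),
\end{align*}
as required.
\end{IEEEproof}

\begin{corollary}
\label{cor:side}
For every sequence of tripartite states, (\ref{eq:c1})--(\ref{eq:c4}) hold with the rates of $A|B$, $AB$ and $B$ replaced by those of $A|BC$, $AB|C$ and $B|C$, respectively.
\end{corollary}
\begin{IEEEproof}
Apply Proposition \ref{prop:general} to the systems $A$ and $BC$, with $\omega=I^A$ and $\sigma=I^B\otimes\rho^C$. The finiteness condition holds by Corollary \ref{cor:cond}.
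\end{IEEEproof}

\section{Discussion}

Three features shorten the argument. First, the weight $t$ is free. A bound with fixed weights would suffice when both error terms in (\ref{eq:hyp}) tend to zero, but in four of the six inequalities one term is only known not to tend to one. Giving that term almost all the weight handles every such case, including the two that need separate estimates in \cite{bowen06}. Second, the cutoff is chosen so that $\rho_n^BN$ is exactly the positive part occurring in the definition of the rates, and so no second definition is needed. Third, the cutoff acts on $B$ alone and leaves $\omega$ arbitrary, which covers conditional entropy and mutual information together.

Inequalities (\ref{eq:one}) and (\ref{eq:two}) hold for each $n$ and contain no dimension factor. The bound on the dimensions serves only to keep the rates finite. Corollary \ref{cor:side} is a counterpart, for spectral rates, of the chain rules in \cite{vitanov13}; the one-shot bounds for smooth entropies in that work are not reproved here.

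\end{document}
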